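# Sabotaging Group Incentives: The Price of Defeating a Winner-Take-All Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Poisson voting game of Smith, Bueno de Mesquita and LaGatta, an incumbent mobilizes groups of about $n$ voters by pairing them and offering a prize of order $\sqrt n$ per person to the more supportive group in each pair. We ask how large a prize a challenger needs to win with probability tending to one. The number of groups is fixed, voters have a common voting cost $c$ and no policy preferences, both parties keep their promises, and the incumbent's prize induces less than full turnout. To first order, the answer is $c\sqrt{\pi\log n}$. Below this threshold the challenger loses in every equilibrium of every allocation rule. Above it, the challenger can create a stable equilibrium in which it wins. It can win in every equilibrium above the same threshold if at least half the groups are unpaired, and above $1+\sqrt2$ times the threshold in general. By switching to another monotone rule, the incumbent can raise the price of a winning equilibrium to order $n^{1/4}$, but no higher.

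## 1 Introduction

A challenger facing a political machine can rarely outbid it. Suppose the machine promises a park to whichever of two wards gives it more votes. Residents turn out because the race between the wards is close. We show that the challenger can exploit this dependence on closeness by offering both wards a much smaller reward, payable if the first ward wins the machine's contest comfortably. Once a comfortable win is expected, hardly anyone can affect where the park goes, and the machine's vote disappears.

Smith, Bueno de Mesquita and LaGatta (2017), henceforth SBL, show that contests between groups sustain turnout in large electorates. They advise parties to organize groups in pairs. When both parties use winner-take-all contests, they find that the ratio of the parties' votes is approximately the square of the ratio of their prizes. They use this square law to explain why poorer challengers do not unseat dominant parties.

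Their general definition of a contingent prize allocation rule, however, lets a party condition on all the returns, including its opponent's votes. We determine how much protection the incumbent's contests give against such rules. We work in SBL's prize-only setting, with a fixed number of groups, a common voting cost $c$, and an incumbent prize of order $c\sqrt n$ that induces less than full turnout. The square law suggests that the challenger also needs order $c\sqrt n$. The true threshold is

$$\beta^*=c\sqrt{\pi\log n}.$$

With a prize $\theta\beta^*$ and $\theta<1$, every rule leaves the incumbent at least $n^{1-\theta^2-o(1)}$ expected votes in every equilibrium, and the challenger loses. With $\theta>1$, the challenger can create a stable equilibrium in which it wins.

Creating one favorable equilibrium is of limited use if the old one survives, so our main constructions remove all the unfavorable ones. The reward described above, together with a contest for the challenger's own votes, does this when $\theta>1+\sqrt2$. If at least half the groups lie outside the incumbent's contests, a more elaborate rule does it for every $\theta>1$. For $\theta<1$ that rule attains the exponent $1-\theta^2$.

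The reason is that the incumbent's prize cancels out of the equation that determines the gap between two paired groups. Only the cost of voting resists a gap. Pivot probabilities fall exponentially in the square of the standardized gap, so a gap of order $\sqrt{\log n}$ standard deviations neutralizes a prize of order $\sqrt n$.

Finally, we ask how far the incumbent can improve its protection. Among monotone rules with the same maximum prize, the best make a winning equilibrium cost the challenger order $c\,n^{1/4}$.

## 2 Literature Review

Contingent prize allocation was introduced by Smith and Bueno de Mesquita (2012). SBL, the closest work to ours, analyze it in the Poisson games of Myerson (1998). We use their model and their two-group equilibrium. The square law is in their Section 6 and the paired design in their Section 7.3. The law is correct for the rules to which they apply it. We know of no earlier bound on what a challenger needs when it may choose any rule.

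Groseclose and Snyder (1996) and Dekel, Jackson and Wolinsky (2008) study competing vote buyers who make offers to individuals. Morgan and Várdy (2012) study payments for abstention under the secret ballot, which require individual turnout to be observed. Our parties see only group totals. Dal Bó (2007) and Monderer and Tennenholtz (2004) obtain influence cheaply through large promises that are not paid in equilibrium. Here every promise is capped, whether or not it is paid.

Several of our ingredients are familiar. Uneven contests discourage effort (Lazear and Rosen 1981; Konrad 2009). The identity linking two groups' pivot probabilities underlies the underdog effect in costly voting (Taylor and Yildirim 2010; Herrera, Morelli and Palfrey 2014). Lemma 1 is a Poisson version of the square-root bounds on influence of Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). The idea of removing unwanted equilibria by paying some agents to signal what others are doing, which we use in Section 6.3, goes back at least to Ma (1988).

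## 3 Model Setup

An incumbent $\mathcal A$ faces a challenger $\mathcal B$, and the party with more votes wins. There are $K\ge2$ groups, whose sizes are independent Poisson variables with means $n_k\ge n$. Each voter votes for one party or abstains. Voters maximize expected prizes less the cost of voting. We measure prizes in units of that cost, so $c=1$.

Members of a group use a common mixed strategy. The votes $A_k$ and $B_k$ of group $k$ are then independent Poisson variables, with means $\lambda_k$ and $\gamma_k$. By Myerson (1998), each voter assigns the same distribution to the votes of the others, and an equilibrium exists whenever payoffs are bounded.

The incumbent forms $m\ge1$ disjoint pairs of groups. In each pair it gives a prize worth $\zeta$ per member to the group that casts more votes for $\mathcal A$. Both groups receive the prize if they tie at a positive number, and neither does if they tie at zero. Unpaired groups receive nothing from $\mathcal A$. For $K=2$ this is exactly SBL's winner-take-all rule.

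The challenger has a prize worth $\beta$ per member. Its *rule* specifies the probability that each group receives this prize, as a function of the returns $(A,B)$. Equivalently, it chooses expected payments
$$f_k(A,B)\in[0,\beta].$$
Several groups may be rewarded at once. A challenger limited to one recipient could reproduce these payments with a prize of $K\beta$. As in SBL, both parties deliver their prizes whoever wins.

Fix $K$, $m$, $p\in(0,1)$ and $\theta>0$, let $n\to\infty$, and put
$$\zeta=2\sqrt{\pi pn},\qquad L=\log\zeta\sim\tfrac12\log n,\qquad \beta^*=\sqrt{\pi\log n}.$$
We will see that an unopposed incumbent gets about $pn$ votes from each paired group. Until Section 7 we take
$$\beta=\theta\beta^*,\qquad b=\beta/\sqrt{2\pi}\sim\theta\sqrt L .$$

Let $U_k$ and $V_k$ be the expected gains in prizes when a member of group $k$ votes for $\mathcal A$ or for $\mathcal B$, respectively, instead of abstaining. Every equilibrium satisfies
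$$\lambda_k\le\lambda_kU_k,\qquad \gamma_k\le\gamma_kV_k. \tag{1}$$
If group $k$ has abstainers, meaning $\lambda_k+\gamma_k<n_k$, its equilibrium conditions are exactly
$$U_k\le1,\qquad V_k\le1,\qquad \lambda_kU_k=\lambda_k,\qquad \gamma_kV_k=\gamma_k. \tag{2}$$

An equilibrium with abstainers in every group is *stable* if it is locally asymptotically stable under
$$\dot\lambda_k=r_k\lambda_k(U_k-1),\qquad \dot\gamma_k=r'_k\gamma_k(V_k-1)$$
for all positive speeds $r_k,r'_k$.

A party *prevails* if its probability of winning tends to one, uniformly over the rules and equilibria in question. By Chebyshev's inequality, it suffices that its expected margin, divided by the square root of expected total turnout, tend to infinity.

## 4 Pivotality and Voting

We first bound the incentive that any rule can give. Write $\psi_\mu(j)=e^{-\mu}\mu^j/j!$.

**Lemma 1.** *Let $X$ be Poisson with mean $\mu$ and independent of $Y$. Let $f(X,Y)\in[0,\beta]$ and $g=E[f(X+1,Y)-f(X,Y)]$. Then $|g|\le\beta$, $\mu g=\operatorname{Cov}(f,X)$, and*
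$$|\mu g|\le\beta\min\left\{\frac{\sqrt\mu}{2},\ \sqrt{\frac{\mu+1}{2\pi}}\right\}.$$

*Proof.* The first bound is immediate. The identity follows from $\mu\psi_\mu(j)=(j+1)\psi_\mu(j+1)$. Next,
$$|\operatorname{Cov}(f,X)|\le\beta E(X-\mu)_+=\tfrac{\beta}{2}E|X-\mu|\le\tfrac{\beta}{2}\sqrt\mu .$$
With $j=\lfloor\mu\rfloor$, telescoping gives $E(X-\mu)_+=(j+1)\psi_\mu(j+1)$. Finally, $\psi_\mu(i)\le\psi_i(i)\le(2\pi i)^{-1/2}$ for $i\ge1$, by Stirling's inequality. ∎

Consider one of the incumbent's pairs, labelled $\{1,2\}$. Put
$$x_k=\sqrt{\lambda_k},\qquad d=x_1-x_2,\qquad z=e^{-\lambda_1-\lambda_2}.$$
We call $d$ the *gap*. The probabilities of being pivotal for the incumbent's prize are
$$P_1=z+\Pr(A_2=A_1+1),\qquad P_2=z+\Pr(A_1=A_2+1),$$
where $z$ accounts for a tie at zero. Summing the Poisson probabilities gives
$$\lambda_1(P_1-z)=\lambda_2(P_2-z)=T,\qquad T=x_1x_2\,z\,I_1(2x_1x_2), \tag{3}$$
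where $I_j$ is the modified Bessel function of the first kind.

### 4.1 Asymptotic Estimates of Pivots

**Lemma 2.** *There is an absolute constant $\kappa>0$ for which the following hold.*

*(i) $T\le\sqrt{x_1x_2}\,e^{-d^2}/(2\sqrt\pi)$.*

*(ii) If $x_1\ge\max\{x_2,1\}$, then $P_2\ge\kappa e^{-d^2}/x_1$.*

*(iii) If $x_1,x_2\to\infty$, then $P_2-z\sim\sqrt{x_1/x_2}\;e^{-d^2}/(2\sqrt\pi\,x_2)$.*

*Proof.* We use the standard formulas
$$I_1(y)=\frac y\pi\int_{-1}^1e^{yt}\sqrt{1-t^2}\,dt,\qquad I_j(y)=\frac{e^y}{\sqrt{2\pi y}}\Big(1-\frac{4j^2-1}{8y}+O(y^{-2})\Big), \tag{4}$$
the second as $y\to\infty$ (Abramowitz and Stegun 1965, 9.6.18 and 9.7.1). Note that $ze^{2x_1x_2}=e^{-d^2}$.

Bounding $1-t^2$ by $2(1-t)$ and extending the integral to $-\infty$ gives $I_1(y)\le e^y/\sqrt{2\pi y}$. This proves (i). The expansion and (3) prove (iii).

Since $I_1(y)\sim y/2$ at zero, there is $\kappa_0>0$ with $I_1(y)\ge\kappa_0ye^y(1+y)^{-3/2}$ for all $y\ge0$. Hence
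$$P_2\ge 2\kappa_0\lambda_1e^{-d^2}(1+2x_1x_2)^{-3/2},$$
which also holds at $x_2=0$ by continuity. Under the hypothesis of (ii), $1+2x_1x_2\le3\lambda_1$, and (ii) follows. ∎

The next lemma is the two-group case of SBL's Propositions 6 and 7.

**Lemma 3.** *Suppose two groups have abstainers, and their only incentive to vote for a given party is a winner-take-all contest between them with prize $w\to\infty$. In every equilibrium they have the same expected vote for that party, and it is $(1+o(1))w^2/(4\pi)$.*

*Proof.* We use the notation for party $\mathcal A$. Zero turnout violates (2) when $w>1$. If $\lambda_1>\lambda_2=0$, then $P_2>P_1=1/w$, which also violates (2). So both means are positive, $P_1=P_2=1/w$, and (3) gives $\lambda_1=\lambda_2$. The common pivot probability is positive and continuous in the common mean, so that mean tends to infinity. Lemma 2(iii) finishes the proof. ∎

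This yields the square law and explains our choice of $\zeta$.

### 4.2 Voting Calculus

Let $C_k=\operatorname{Cov}(f_k,A_k)$. By Lemma 1, this is $\lambda_k$ times the incentive that the challenger gives to vote for the incumbent.

**Proposition 1.** *Uniformly over the challenger's rules and their equilibria, the following hold for large $n$.*

*(i) For every $k$, $\gamma_k\le\beta^2/4$ and $\lambda_k\le(p+o(1))n$. In particular, every group has abstainers.*

*(ii) In each pair, $\max\{\lambda_1,\lambda_2\}\to\infty$ and $\zeta z\to0$.*

*(iii) In each pair,*
$$\lambda_k=\zeta T+\zeta z\lambda_k+C_k\qquad(k=1,2), \tag{5}$$
$$(1-\zeta z)\,d=\frac{C_1-C_2}{x_1+x_2}, \tag{6}$$
*and $|d|\le(1+o(1))b$.*

*Proof.* (i) By (1) and Lemma 1, $\gamma_k\le\beta\sqrt{\gamma_k}/2$. The same bound holds for $\lambda_k$ in an unpaired group. In a pair, let $x=\max\{x_1,x_2\}$. Since $x^2z\le1$, equations (1) and (3) and Lemmas 1 and 2(i) give
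$$x^2\le\frac{\zeta x}{2\sqrt\pi}+\zeta+\frac{\beta x}{2}.$$
Thus $x\le\zeta/(2\sqrt\pi)+\beta/2+\sqrt\zeta=(1+o(1))\sqrt{pn}$.

(ii) Say $\lambda_1\ge\lambda_2$. The condition $U_2\le1$ implies
$$\zeta P_2\le1+\beta. \tag{7}$$
Since $P_2\ge z\ge e^{-2\lambda_1}$, we have $\lambda_1\ge(\frac12-o(1))L$. Since also $P_2\ge z(1+\lambda_1)$ and $\beta=O(\sqrt L)$, we have $\zeta z\le(1+\beta)/(1+\lambda_1)\to0$.

(iii) Equation (5) is $\lambda_k=\lambda_kU_k$. Subtracting its two instances and dividing by $x_1+x_2$ gives (6). Lemma 1 gives $|C_k|\le b(x_k+1)$, and the bound on $d$ follows from (ii). ∎

Apart from the vanishing term $\zeta z$, the incumbent's prize does not appear in (6). The challenger therefore controls the gap, up to a limit set by its own prize. This leads to our main result.

**Theorem 1.** *In the model of Section 3, let the challenger's prize be $\theta\sqrt{\pi\log n}$.*

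*(a) If $\theta<1$, then under every rule and in every equilibrium the incumbent has at least $n^{1-\theta^2-o(1)}$ expected votes and prevails.*

*(b) If $\theta>1$, some rule has a stable equilibrium in which the challenger prevails.*

*(c) If $\theta>1+\sqrt2$, or if $\theta>1$ and $K\ge4m$, there is a rule under which the challenger prevails in every equilibrium.*

*(d) If $\theta<1$ and $K\ge4m$, there is a rule under which the incumbent has $n^{1-\theta^2+o(1)}$ expected votes in every equilibrium.*

Propositions 2 to 5 prove the theorem.

## 5 A Lower Bound on the Challenger's Prize

**Proposition 2.** *If $\theta<1$, then under every rule and in every equilibrium, each pair gives the incumbent at least $n^{1-\theta^2-o(1)}$ expected votes. The challenger has $O(\log n)$ expected votes in total.*

*Proof.* Label the pair so that $x_1\ge x_2$. By Proposition 1, $x_1\ge1$ and $d^2\le(\theta^2+o(1))L$. Lemma 2(ii) and (7) give
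$$x_1\ge\frac{\kappa\zeta e^{-d^2}}{1+\beta}\ge e^{(1-\theta^2-o(1))L}.$$
Squaring proves the first claim. The challenger's expected vote is at most $K\beta^2/4$. ∎

This proves Theorem 1(a). The bound allows the challenger to discriminate between groups, to use nonmonotone payments, and to select its preferred equilibrium.

## 6 Sabotage in Equilibrium

Each construction below is applied separately to each of the incumbent's pairs. In Section 6.3, each pair is also assigned two unpaired groups of its own, which requires $K\ge4m$. Any remaining groups receive nothing and abstain. Payments within one such block depend only on that block's votes, so it suffices to treat $m=1$.

### 6.1 Hiring a Pacemaker

The challenger can pay one group to cast just enough votes for the incumbent that the other gives up.

**Proposition 3.** *Let $\theta>1$, $t=\lceil\log(e+\zeta)\rceil$ and $t'=\lceil\theta L\rceil$. For large $n$, the rule*
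$$f_1=\beta\,\mathbf 1\{A_1\ge t\},\qquad f_2=\beta\,\mathbf 1\{B_2\ge t'\}$$
*has a stable equilibrium with $\lambda_1\sim L$, $\gamma_2\sim\theta L$, and all other means zero.*

*Proof.* When the other means are zero,
$$U_1=\zeta e^{-\lambda_1}+\beta\psi_{\lambda_1}(t-1),\qquad V_2=\beta\psi_{\gamma_2}(t'-1).$$
For fixed $\eta>0$, Stirling's formula gives $\beta\psi_{t+\eta\sqrt t}(t-1)\to\theta e^{-\eta^2/2}$. Choose $\eta$ so that this limit exceeds one.

The function $U_1$ has a negative derivative for $\lambda_1\ge t$. It tends to zero at $\lambda_1=(1+\varepsilon)t$ for every fixed $\varepsilon>0$. Hence $U_1=1$ has a root with $\lambda_1>t+\eta\sqrt t$ and $\lambda_1\sim L$. Since $\beta/\sqrt{2\pi t'}\to\sqrt\theta>1$, the same argument gives a root of $V_2=1$ with $\gamma_2>t'$ and $\gamma_2\sim\theta L$.

At this profile
$$U_2=\zeta(1+\lambda_1)e^{-\lambda_1}\le(1+\lambda_1)e^{-\eta\sqrt t}\to0,$$
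and every other unused vote yields no gain. So (2) holds.

In the Jacobian of the dynamics, the row of each zero coordinate has a negative diagonal entry and no other nonzero entry. The block for $(\lambda_1,\gamma_2)$ is diagonal with negative entries. All eigenvalues are therefore negative. ∎

This proves Theorem 1(b).

### 6.2 Rewarding a Landslide

A quota of about $L$ votes has almost no effect when turnout is of order $n$. To remove every high-turnout equilibrium, the challenger must push on the gap at every level of turnout. It can aim correctly because the incumbent's prize determines which gap can accompany each level. For $s\ge0$ define
$$D(s)=\sqrt{\log\Big(e+\frac{\zeta}{1+s}\Big)},\qquad q(s)=s+D(s).$$
Then $1\le D(s)\le\sqrt L+o(1)$ and $-1/(2+2s)\le D'(s)\le0$. In particular, $q$ is increasing and 1-Lipschitz.

We argue along arbitrary sequences of equilibria with $n\to\infty$, which gives conclusions that are uniform over equilibria.

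**Lemma 4.** *Along any sequence of equilibria with $x_2\to\infty$ and $C_1\ge0\ge C_2$, eventually $d\ge0$, and*
$$|d-D(x_2)|=O\big(D(x_2)^{-1/2}\big).$$

*Proof.* Equation (6) gives $d\ge0$. Since $U_2=1$, Lemma 1 gives
$$\zeta P_2=1-C_2/\lambda_2\in[\,1,\ 1+\beta/(2x_2)\,].$$
Take logarithms in Lemma 2(iii). Using $\zeta z\to0$, $x_1/x_2=1+d/x_2$ and $d,\beta=O(\sqrt L)$, we obtain
$$d^2=\log(\zeta/x_2)+O\big(\log(2+\sqrt L/x_2)\big).$$
Eventually $1\le x_2\le\zeta$ by Proposition 1(i), so $D(x_2)^2=\log(\zeta/x_2)+O(1)$. Therefore
$$|d-D(x_2)|\le\frac{|d^2-D(x_2)^2|}{D(x_2)}=O\left(\frac{\log(2+\sqrt L/x_2)}{D(x_2)}\right).$$
If $x_2\ge\sqrt L$, the numerator is bounded. Otherwise $D(x_2)\sim\sqrt L$, and the numerator is $O(\log D(x_2))$. Either case gives the claim. ∎

We must also check that the challenger does not buy too many votes for its opponent.

**Lemma 5.** *Suppose $f_1$ is $w\,\mathbf 1\{\sqrt{A_1}\ge q(S)\}$ plus a function of $B$ alone, where $0\le w\le\beta$ and $S\ge0$ is a function of the returns. Along any sequence of equilibria in which $x_2$ is bounded and $S$ is bounded in probability, $\lambda_1+\lambda_2\le(1+o(1))L$.*

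*Proof.* Otherwise $x_1\ge(1+\eta)\sqrt L$ along a subsequence, for some $\eta>0$. Since $q(S)\le S+\sqrt L+o(1)$, the indicator equals one with probability tending to one. The Cauchy–Schwarz inequality gives $C_1=o(\beta x_1)=o(\lambda_1)$.

Eventually $d^2\ge L$, so Lemma 2(i) gives $\zeta T\le\sqrt{x_1x_2}=o(\lambda_1)$. Also $\zeta z\lambda_1=o(\lambda_1)$. These three estimates contradict (5). ∎

**Proposition 4.** *Let $\theta=\theta_1+\theta_2$ with $\theta_1>\sqrt2$ and $\theta_2>1$. For $k=1,2$, let*
$$f_k=\theta_1\beta^*\,\mathbf 1\{\sqrt{A_1}\ge q(\sqrt{A_2})\}+\theta_2\beta^*\,\mathbf 1\{B_k=\max(B_1,B_2)>0\}.$$
*In every equilibrium, $\lambda_1+\lambda_2\le(1+o(1))L$ and $\gamma_1+\gamma_2\sim\theta_2^2L$.*

*Proof.* Only the second term affects the incentive to vote for $\mathcal B$, so Lemma 3 gives the claim about $\gamma_1+\gamma_2$. By Lemma 5 with $S=\sqrt{A_2}$, it remains to show that $x_2$ is bounded.

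Suppose that $x_2\to\infty$ along a subsequence. The first indicator is nondecreasing in $A_1$ and nonincreasing in $A_2$. Hence $C_1\ge0\ge C_2$, and Lemma 4 applies. Pass to a further subsequence on which $2(D(x_2)-d)$ has a finite limit $u$.

The variables $Z_k=(A_k-\lambda_k)/x_k$ converge in distribution to independent standard normal variables $\xi_k$. They have second moment one, so they are uniformly integrable. Both $2(\sqrt{A_k}-x_k)-Z_k$ and $D(\sqrt{A_2})-D(x_2)$ tend to zero in probability. The event in the first indicator is
$$2(\sqrt{A_1}-x_1)-2(\sqrt{A_2}-x_2)\ge2\big(D(\sqrt{A_2})-d\big).$$
With $w=\theta_1\beta^*$, it follows that $C_1/(wx_1)$ and $-C_2/(wx_2)$ both converge to
$$E\big[\xi_1\mathbf 1\{\xi_1-\xi_2\ge u\}\big]=\frac{e^{-u^2/4}}{2\sqrt\pi}.$$
Equation (6) now gives $d\sim we^{-u^2/4}/(2\sqrt\pi)$, so $d\to\infty$. By Lemma 4, $D(x_2)\to\infty$ as well, and the same lemma then forces $u=0$. Thus
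$$D(x_2)\sim d\sim\frac{\theta_1}{\sqrt2}\sqrt L .$$
Since $\theta_1>\sqrt2$, this contradicts $D(x_2)\le\sqrt L+o(1)$. ∎

This proves the first case of Theorem 1(c), which includes SBL's two-group electorate. The first term of the rule pays both groups alike, so the sabotage itself needs only a public good.

The rule also has a stable equilibrium. When $\lambda_2=0$, its first term is the quota $A_1\ge t$, and it can only lower $U_2$. The proof of Proposition 3 therefore applies to $(\lambda_1,\lambda_2)$. The dynamics of $(\gamma_1,\gamma_2)$ are separate. At $\gamma_1=\gamma_2=y/2$, the Jacobian of the two pivot probabilities is symmetric, with eigenvalues
$$e^{-y}\big(I_2(y)-I_0(y)\big),\qquad e^{-y}\big(I_0(y)-2I_1(y)+I_2(y)-2\big).$$
Both are negative for large $y$ by (4). A negative definite matrix remains stable after multiplication by a positive diagonal matrix, so the equilibrium is stable.

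### 6.3 Reaching the Threshold

The landslide reward loses a factor $\sqrt2$ because each group's target contains the other group's noise. The challenger would prefer to use the mean $\lambda_2$, which it cannot observe. Voters know $\lambda_2$ in equilibrium, however, and two unpaired groups can be paid to reveal it through their own turnout. Because $\sqrt{A_2}$ already locates $x_2$ up to an error of order one, they need to reveal only a phase. This takes $o(L)$ votes.

Call these groups 3 and 4, and put
$$R=L^{1/4},\qquad \omega=L^{-1/16},\qquad Y_3=3+\cos(\omega\sqrt{A_2}),\qquad Y_4=3+\sin(\omega\sqrt{A_2}).$$
From the returns, compute the complex number $W$ and the estimate $S$:
$$W=(e^{A_3/R}-3)+i\,(e^{A_4/R}-3),\qquad S=\max\Big\{0,\ \sqrt{A_2}+\frac1\omega\operatorname{Im}\big(We^{-i\omega\sqrt{A_2}}\big)\Big\}.$$
The *polling rule* is
$$f_1=\beta\,\mathbf 1\{\sqrt{A_1}\ge q(S)\},\qquad f_2=\beta\,\mathbf 1\{\sqrt{A_2}\le S\},$$
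$$f_j=RY_j\big(1-(1-1/R)^{A_j}\big)+(\beta-4R)\,\mathbf 1\{B_j=\max(B_3,B_4)>0\}\qquad(j=3,4).$$
For large $n$, all these payments lie in $[0,\beta]$.

**Lemma 6.** *Along any sequence of equilibria of the polling rule, $\lambda_3,\lambda_4\le R\log4$ and $S-x_2$ is bounded in probability. If $x_2\to\infty$, then $S-x_2\to0$ in probability.*

*Proof.* For $j=3,4$, independence gives $U_j=E[Y_j]\,e^{-\lambda_j/R}$. Since $2\le E[Y_j]\le4$, condition (2) forces $\lambda_j=R\log E[Y_j]\le R\log4$. Thus $A_j/R$ has bounded mean and variance $O(1/R)$, and
$$W=E\,e^{i\omega\sqrt{A_2}}+O_P(R^{-1/2}).$$

Let $\bar x=E\sqrt{A_2}$. We have $E(\sqrt{A_2}-x_2)^2\le1$, because $|\sqrt{A_2}-x_2|\le|A_2-\lambda_2|/x_2$ when $x_2>0$. Hence $|\bar x-x_2|\le1$ and $\operatorname{Var}\sqrt{A_2}\le1$. Taylor's formula gives $E\,e^{i\omega\sqrt{A_2}}=e^{i\omega\bar x}+O(\omega^2)$. Consequently
$$\frac1\omega\operatorname{Im}\big(We^{-i\omega\sqrt{A_2}}\big)=\frac{\sin\big(\omega(\bar x-\sqrt{A_2})\big)}{\omega}+O(\omega)+O_P\Big(\frac1{\omega\sqrt R}\Big).$$
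Since $\omega\to0$ and $\omega\sqrt R\to\infty$, the right side is $\bar x-\sqrt{A_2}+o_P(1)$. So $S-\bar x\to0$ in probability.

If $x_2\to\infty$, then $\sqrt{A_2}-x_2$ has a centered normal limit and bounded second moment. Therefore $\bar x-x_2\to0$. ∎

**Proposition 5.** *In every equilibrium of the polling rule, the challenger has $(\theta^2+o(1))L$ expected votes. The incumbent has at most $(1+o(1))L$ expected votes if $\theta>1$, and $n^{1-\theta^2+o(1)}$ if $\theta<1$.*

*Proof.* Only groups 3 and 4 gain from voting for $\mathcal B$. By Lemma 3 they supply $(1+o(1))(\beta-4R)^2/(2\pi)\sim\theta^2L$ expected votes. By Lemma 6 they give the incumbent only $o(L)$.

Consider a sequence of equilibria with $x_2\to\infty$. Lemma 6 and the normal limit used in Proposition 4 give
$$\frac{C_2}{\beta x_2}\to E\big[\xi_2\mathbf 1\{\xi_2\le0\}\big]=-\frac1{\sqrt{2\pi}}.$$
Since $S$ does not involve $A_1$, the payment $f_1$ is nondecreasing in $A_1$, and $C_1\ge0$. So Lemma 4 applies.

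On any subsequence where $2(D(x_2)-d)\to u$, Lemma 6 and the Lipschitz property of $q$ give
$$\frac{C_1}{\beta x_1}\to E\big[\xi_1\mathbf 1\{\xi_1\ge u\}\big]=\frac{e^{-u^2/2}}{\sqrt{2\pi}}.$$
By (6),
$$d\sim b\,\frac{x_1e^{-u^2/2}+x_2}{x_1+x_2}.$$
Thus $d\to\infty$, and Lemma 4 again forces $u=0$. We conclude that
$$x_2\to\infty\quad\Longrightarrow\quad D(x_2)\sim b\sim\theta\sqrt L. \tag{8}$$

If $\theta>1$, the conclusion of (8) is impossible. So $x_2$ is bounded, and Lemmas 5 and 6 give $\lambda_1+\lambda_2\le(1+o(1))L$.

If $\theta<1$, Proposition 2 and $|d|=O(\sqrt L)$ imply $x_2\to\infty$. Then (8) says that $\log(\zeta/x_2)\sim\theta^2L$. Hence $\lambda_2=n^{1-\theta^2+o(1)}$, and the same holds for $\lambda_1$. ∎

This completes the proof of Theorem 1.

## 7 How Incumbents Can Defend Themselves

Now let the incumbent use any payments $h_k(A,B)\in[0,\zeta]$, with $\zeta$ as before. Call its rule *monotone* if each $h_k$ is nondecreasing in $A_k$ and nonincreasing in $B_k$. This class includes winner-take-all contests among any number of groups. After adding a constant to payoffs, it also includes SBL's penalty rule with a penalty of at most $\zeta$.

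**Theorem 2.** *Fix $K$ and $p$, and let $n$ be large.*

*(a) Against any monotone rule, a challenger with $\beta\ge20\sqrt{K\zeta}$ has a rule with an equilibrium in which it prevails.*

*(b) If the incumbent uses the monotone rule $h_k=\min\{\zeta,8\sqrt{\zeta A_k}\}$ and $\beta\le\sqrt\zeta/8$, the incumbent prevails in every equilibrium of every challenger rule.*

*Proof.* (a) Let $a_k=\partial E[h_k]/\partial\lambda_k$ and $a'_k=-\partial E[h_k]/\partial\gamma_k$. These are nonnegative, and the incumbent's rule contributes $a_k$ to $U_k$ and $-a'_k$ to $V_k$.

Put $\Lambda=2K\zeta$. Consider the box in which $\lambda_k\in[\Lambda,2\Lambda]$ and $\gamma_k\in[3\Lambda,4\Lambda]$ for all $k$. Integrating each derivative in its own coordinate shows that its average over the box is at most $\zeta/\Lambda$. Hence $\sum_k(a_k+a'_k)\le1$ at some point of the box. Fix that point and set
$$f_k=\frac{1-a_k}{\psi_{\lambda_k}(\lfloor\lambda_k\rfloor)}\mathbf 1\{A_k>\lambda_k\}+\frac{1+a'_k}{\psi_{\gamma_k}(\lfloor\gamma_k\rfloor)}\mathbf 1\{B_k>\gamma_k\}.$$
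There $U_k=V_k=1$. Since $6\Lambda<n$ for large $n$, the point is an equilibrium. By Stirling's formula,
$$0\le f_k\le(1+o(1))\sqrt{2\pi}\,\big(\sqrt{2\Lambda}+2\sqrt{4\Lambda}\big)<20\sqrt{K\zeta}.$$
The challenger's expected margin is at least $K\Lambda$, and expected turnout is at most $6K\Lambda$.

(b) As in Proposition 1, $\gamma_k\le\beta^2/4\le\zeta/256$. Suppose that $\lambda_k+1\le\zeta/128$ for some $k$. That group then has abstainers.

Whenever $A_k+1\le\zeta/64$, one more vote raises $h_k$ by at least $4\sqrt{\zeta/(A_k+1)}$. By Markov's inequality, $A_k+1\le2(\lambda_k+1)$ with probability at least one half. So the incumbent's rule contributes at least $\sqrt{2\zeta/(\lambda_k+1)}$ to $U_k$.

By Lemma 1, the challenger's rule subtracts at most $\min\{\beta,\beta/(2\sqrt{\lambda_k})\}\le\beta\sqrt{2/(\lambda_k+1)}$. Hence
$$U_k\ge(\sqrt\zeta-\beta)\sqrt{\frac{2}{\lambda_k+1}}\ge14,$$
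contradicting (2). Every group therefore has $\lambda_k>\zeta/128-1$ and $\gamma_k\le\zeta/256$. ∎

Since $\sqrt\zeta$ is of order $n^{1/4}$, a reward for absolute support protects the incumbent far better than a paired contest. No monotone rule excludes the challenger's winning equilibria against prizes of larger order. Part (a) asserts only that such an equilibrium exists, and other equilibria may favor the incumbent.

## 8 Conclusions

Paired winner-take-all contests produce turnout of order $n$ from prizes of order $c\sqrt n$. In the prize-only model, they secure the election only against challengers whose prizes are below about $c\sqrt{\pi\log n}$. A successful challenger mobilizes very few voters, and wins by removing the incumbent's supporters' reason to vote.

The results assume a common voting cost, no policy-motivated or habitual voters, and credible promises by both parties. They concern equilibria and local stability, and we have not shown that voters converge from the old equilibrium to a new one. One constant also remains undetermined. When $K<4m$, the prize needed to win in *every* equilibrium lies asymptotically between $\beta^*$ and $(1+\sqrt2)\beta^*$.
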